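\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof:}\ }
\newcommand{\qed}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{The Cost of Local Probing in a Retrial Supermarket Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the retrial supermarket model, a blocked customer joins an orbit and keeps probing servers until it finds an idle one. The mean-field analysis of this model needs every probe to be uniform over the whole system. We study local probing instead. The servers sit at the sites of $\mathbb Z^k$, arrivals are Poisson, service times are exponential, and the servers probed by a customer form a symmetric random walk. The probing times may have any joint law, independent of the walk and of the system. This covers batch probing, general retrial times, backoff and immediate retrials. All results concern the stationary regime reached from the empty system.

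Let $M$ be the mean number of probes per customer at load $\rho<1$. We prove that $M$ is finite and that $1\le(1-\rho)M\le G$, where $G$ is the Green function of the walk at the origin. Both constants are sharp as $\rho\to1$. Hence the mean-field value $1/(1-\rho)$ is correct within a constant factor, for all loads and retrial rules, if and only if the walk is transient. For every such network, transient or not, and every $\rho\ge1/2$, we find the worst case over retrial rules up to absolute constants. With nearest-neighbor probing it has order $(1-\rho)^{-3}$ on the line, and it is asymptotic to $\frac2\pi(1-\rho)^{-1}\log\frac1{1-\rho}$ in the plane. Finally, for exponential retrials at a fixed rate, we obtain the exact heavy-traffic limit of the mean orbit size.
\end{abstract}

\section{Introduction}

Retrial queues describe systems in which a customer who is refused service comes back later. The theory of a single station is well developed; see the books of Falin and Templeton \cite{FT} and of Artalejo and G\'omez-Corral \cite{AG}. When the retrial times are not exponential, even stability takes work, as in Morozov and Rogozin \cite{MR}.

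Much less is known about networks of retrial queues. Artalejo and Economou \cite{AE} gave negative results on product forms, and Kim \cite{Kim} obtained the stability condition for a network with restricted resource pooling. Li, Wang, Lui and Wang \cite{LWLW} proposed to reach performance measures through mean-field theory. In their retrial supermarket model, each server has its own orbit, a new customer probes $d_1$ uniformly chosen servers, and each retrial probes $d_2$ of them. They take the M/M/1 retrial queue as their reference case. That queue describes a customer who never leaves its server, whereas their sampling rule lets a customer go anywhere. A network in which customers can reach only nearby servers lies between these extremes, and is the subject of this paper.

The supermarket model goes back to Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit}. Budhiraja, Mukherjee and Wu \cite{BMW} extended its mean-field limit to graphs whose degrees diverge. Ganesh et al.\ \cite{Gan} studied customers who migrate between servers, and Cuesta et al.\ \cite{Cue} recently analyzed loss systems with a bounded number of immediate uniform attempts. The mean-field approach treats the servers met by a customer as independently busy with probability $\rho$. For the retrial model this predicts a mean number $M$ of probes per customer and a mean orbit size $E[Q]$ equal to
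\begin{equation}\label{mf}
M=\frac1{1-\rho},\qquad E[Q]=\frac{\lambda\rho^{d_1}}{\theta(1-\rho^{d_2})},
\end{equation}
where $\lambda$ is the arrival rate per server and $\theta$ is the retrial rate. With bounded degrees, neighboring servers stay dependent however large the system is, so propagation of chaos cannot justify \eqref{mf}.

Related lattice models have been studied by other means. Sankararaman, Baccelli and Foss \cite{SBF} analyzed interference queues on $\mathbb Z^k$ through a minimal stationary regime and the balance of a quadratic functional. We use both devices. In the parking process of Damron et al.\ \cite{Dam}, cars search by random walk but never depart. Braverman and Kuszmaul \cite{BK} found the amortized cost of one-directional probing in hash tables with deletions and periodic rebuilds. We know of no earlier estimate of the stationary cost of random-walk probing in a retrial network.

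This paper makes three contributions. Each assumes Poisson arrivals, exponential service and symmetric random-walk probing on $\mathbb Z^k$, and concerns the minimal stationary regime. The first is the bound
\[
\frac1{1-\rho}\le M\le\frac{G}{1-\rho},
\]
where $G$ is the expected number of visits of the walk to its starting point (Theorem \ref{T1}). It holds at every load below one and for every law of the probing times. For example, with only the six neighbors in $\mathbb Z^3$, a customer needs on average at most $1.52$ times the mean-field number of probes. The second is a formula for the worst case over all laws of the probing times, valid for every walk and $\rho\ge1/2$ up to absolute constants (Theorem \ref{T4}). It is asymptotically exact for transient walks and for planar walks of finite variance. It shows that the constant $G$ is sharp and that the mean-field order fails for every recurrent walk. The third is the exact heavy-traffic limit of $E[Q]$ for fixed $(d_1,d_2,\theta)$ (Theorem \ref{T5}). In that limit \eqref{mf} is right even on the line, once $d_2$ is replaced by the mean number of distinct servers in a batch.

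Section 2 describes the network and constructs its stationary regime. Section 3 derives a system of covariance equations, and from it a differential inequality in the load. Section 4 solves this inequality. Section 5 proves the matching lower bound. Section 6 computes the mean orbit size, and Section 7 concludes.

\section{A Retrial Supermarket Network}

This section gives the model, its stationary regime, and a covariance lemma used throughout.

\subsection{Model description}

Each site of $\mathbb Z^k$, $k\ge1$, has one server, no waiting room and an unlimited orbit. Customers arrive at the sites as independent Poisson processes of rate $\lambda$. Service times are exponential with rate $\mu$. We assume $\rho=\lambda/\mu<1$ and write $\eps=1-\rho$.

Fix a probability distribution $p$ on $\mathbb Z^k$ such that $p(x)=p(-x)$, $p(0)=0$, and the support of $p$ generates $\mathbb Z^k$. Let $(Pf)(x)=\sum_yp(y)f(x+y)$. Each customer carries its own independent \emph{itinerary}, which consists of a random walk $0=X_0,X_1,\dots$ with step law $p$ and a \emph{schedule} $0=T_0\le T_1\le\cdots$ of finite random times, independent of the walk. The law of the schedule is arbitrary and is the same for all customers.

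A customer arriving at $x$ at time $t$ makes probe $j$ at server $x+X_j$ at time $t+T_j$, provided that its earlier probes have failed. Its simultaneous probes are made in order of index. A probe at an idle server starts service. A probe at a busy server fails, and the customer waits in the orbit of that server until its next probe.

Two schedules have names. The \emph{$(d_1,d_2,\theta)$ schedule} makes $d_1$ probes on arrival and $d_2$ probes at each later epoch of a Poisson process of rate $\theta$. This is the timing in \cite{LWLW}. That model also compares orbit lengths, but under uniform sampling the comparison affects neither the number of busy servers nor the total orbit, and we omit it. The \emph{immediate schedule} has $T_j=0$ for all $j$.

As a tool we also use \emph{bounded schedules}. These stop at a last index $J$, independent of the walk, with $J\le n$ and $T_J\le n$ for some constant $n$. A customer whose probe $J$ fails abandons the system. An ordinary schedule has $J=\infty$, and is \emph{cut at $n$} by taking $J=\max\{j\le n:T_j\le n\}$.

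\subsection{The minimal stationary regime}

Give each server a Poisson clock of rate $\mu$, and let each service end at the next ring. The customers, with their itineraries, and the rings form a Poisson process $\eta$ over all times $t\in\mathbb R$. Let $\Lambda$ be its intensity measure. Almost surely, probe times of different customers differ from each other and from all ring times.

Given a set $\mathcal S$ of probes, say that a probe \emph{fails} if a probe of $\mathcal S$ reached the same server strictly earlier and the clock of that server has not rung since. Let $\mathcal S$ be the smallest set that contains probe $0$ of every customer, and contains probe $j+1\le J$ whenever it contains probe $j$ and probe $j$ fails. These are the probes that are made. Put $b_x(t)=1$ if a probe of $\mathcal S$ has reached $x$ since its last ring, and $b_x(t)=0$ otherwise. Let $Q_x(t)$ be the size of the orbit at $x$, and let $Z_x=b_x+Q_x$. The law of this process is invariant under shifts of space and time and under $x\mapsto-x$. We omit the time argument when it is $0$, and write $\bar b=E[b_0]$. Three properties follow from the construction.

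\textbf{Monotonicity.} Call a functional of $\eta$ \emph{increasing} if it cannot decrease when a customer is added or a ring is removed. Then $\mathcal S$, $b_x(t)$ and $Q_x(t)$ are increasing.

\textbf{Approximation.} That a probe is made, or fails, is derived in finitely many steps from finitely many customers. Hence the process is the increasing limit of the systems with finitely many customers. It is also the increasing limit of the systems started empty at time $-n$, and of the systems whose schedules are cut at $n$.

\textbf{Test customers.} Before its successful probe, an added customer visits only busy servers, so it changes neither $b$ nor the movements of the others. The Mecke formula \cite[Theorem 4.1]{LP},
\[
E\sum_{u\in\eta}F(u,\eta-\delta_u)=\int E[F(u,\eta)]\,\Lambda(du),
\]
therefore lets us replace such customers by \emph{test customers}, who read $b$ without changing it. In particular, the mean number of probes per customer is
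\begin{equation}\label{M}
M=\sum_{j\ge0}\Pr\{j\le J,\ b_{X_i}(T_i-)=1\text{ for all }i<j\},
\end{equation}
with an itinerary independent of $\eta$.

Let $E^\circ$ integrate over the itinerary alone. Test customers move out of $x$ at time $t$ at the rate
\[
m_x(t)=\lambda\sum_{j\ge1}E^\circ\Big[1_{\{j\le J\}}\prod_{i<j}b_{x+X_i-X_{j-1}}\big((t+T_i-T_j)-\big)\Big].
\]
They probe $x$ at the rate $a_x=\lambda+(Pm)_x$ and succeed there at the rate $r_x(t)=a_x(t)(1-b_x(t-))$. Let $e_x(t)$ be the rate at which they abandon at $x$. The rates $m,a,e$ are increasing functions of the past of $b$, and
\[
E[a_0]=\lambda M,\qquad E[m_0]=\lambda(M-1).
\]
If $M<\infty$, each server receives finitely many probes in bounded time, so each busy period begins with one successful probe. Balancing service starts against completions gives
\begin{equation}\label{flow}
E[r_0]=\mu\bar b\le\lambda,\quad\text{with equality if }J=\infty.
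\end{equation}

We shall vary the load by using the rates $(\lambda e^v,\mu e^{-v})$, $v\ge0$, with the law of the itinerary fixed. Write $E_v$ and $M(v)$ for the resulting quantities. A prime on a function of $v$ denotes its lower right derivative. For a nondecreasing function this derivative is finite almost everywhere, and its integral is at most the increment of the function.

The next lemma bounds a sum of covariances by the response to the load. Its first part is the Harris--FKG inequality.

\begin{Lem}\label{L1}
(i) If $F,F_1$ are nonnegative, integrable and increasing, then $E[FF_1]\ge E[F]E[F_1]$.

(ii) Suppose the schedule is bounded or immediate. If $F$ is bounded and increasing and $\bar F(v)=E_v[F]$, then $\sum_y\Cov(F,Z_y)\le\bar F'(0)$.
\end{Lem}

\pf Put $D_uF=F(\eta+\delta_u)-F(\eta)$. Give the points of $\eta$ independent uniform labels in $[0,1]$, and let $\eta_\ell$ consist of those with labels below $\ell$. For square integrable $F,F_1$ we have \cite[Chapter 20]{LP}
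\begin{equation}\label{LPid}
\Cov(F,F_1)=\int_0^1\!\!\int E\big[E[D_uF\mid\eta_\ell]\,E[D_uF_1\mid\eta_\ell]\big]\,\Lambda(du)\,d\ell .
\end{equation}
Part (i) follows by truncation and monotone convergence.

For (ii), we first show that $\sum_y|D_uZ_y|\le1$. Take two systems with finitely many customers, the larger having one more customer or one less ring. By monotonicity it has at least as many customers at each site. Every abandonment in the smaller system occurs in the larger one. So does every service completion, except possibly at the removed ring. Hence the total populations differ by at most one. Fatou's lemma extends this to the infinite system.

Each $Z_y$ is square integrable: it equals $b_y$ under the immediate schedule, and is at most one plus a Poisson variable under a bounded schedule. So \eqref{LPid} gives
\[
\sum_y\Cov(F,Z_y)\le\int E|D_uF|\,\Lambda(du).
\]
Now change the rates only on a set $B$ with $\Lambda(B)<\infty$. For $v>0$ the resulting mean of $F$ is at most $\bar F(v)$, and its right derivative at $0$ is $\int_BE|D_uF|\,\Lambda(du)$. Let $B$ increase to the whole space. \qed

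\section{The System of Covariance Equations}

The first moments of the network carry no information about its geometry. In this section we balance the number of pairs of customers instead.

\subsection{The system of covariance equations}

Define
\[
f(y)=\Cov(m_0,Z_y),\qquad y\in\mathbb Z^k .
\]
This function is even, and it is nonnegative by Lemma \ref{L1}(i).

\begin{Lem}\label{L2}
Suppose the schedule is bounded, or is immediate with $M<\infty$. Then $f$ is bounded and
\begin{equation}\label{pair}
(I-P)f(y)+\Cov(e_0+\mu b_0,Z_y)=\mu\bar b\,\delta_0(y),\qquad y\in\mathbb Z^k .
\end{equation}
\end{Lem}

\pf Under a bounded schedule, $a,m,e$ are bounded and $Z_y$ has all moments. Under the immediate schedule, $Z_y\le1$ and the rates are integrable. Hence $f$ is bounded and all the changes below are integrable.

Consider the number $Z_xZ_y-1_{\{x=y\}}Z_x$ of ordered pairs of distinct customers at $x$ and $y$. Treat a batch as successive probes, and a move as an exit followed by an entry. We list the mean rates of change caused by the first member of a pair. In the first three cases the other customers are placed as they would be without that member, so the Mecke formula applies.

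\textbf{Case one (entries at $x$):} pairs are created at the rate $E[a_xZ_y]$.

\textbf{Case two (moves out of $x$):} pairs are destroyed at the rate $E[m_xZ_y]$.

\textbf{Case three (abandonments at $x$):} pairs are destroyed at the rate $E[e_xZ_y]$.

\textbf{Case four (service completions at $x$):} pairs are destroyed at the rate $\mu E[b_x(Z_y-1_{\{x=y\}})]$.

Put $n_x=a_x-m_x-e_x-\mu b_x$. Adding the changes caused by the second member and using stationarity, we obtain
\[
E[n_xZ_y]+E[n_yZ_x]+2\mu\bar b\,1_{\{x=y\}}=0 .
\]
The two expectations are equal by reflection and translation invariance. The balance of $Z_x$ gives $E[n_x]=0$. Finally $\Cov(a_0,Z_y)=Pf(y)$, and \eqref{pair} follows. \qed

\subsection{Useful upper bounds}

Let $\psi(\omega)=\sum_xp(x)(1-\cos\omega\cdot x)$ on the torus $(\mathbb R/2\pi\mathbb Z)^k$. An integral sign without a differential refers to normalized Haar measure on this torus. For $s>0$ put
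\[
g_s=(s+I-P)^{-1}\delta_0=\sum_{n\ge0}\frac{P^n\delta_0}{(1+s)^{n+1}},\qquad g(s)=g_s(0)=\int\frac1{s+\psi}.
\]
Then $0\le g_s(y)\le g(s)$ and $\sum_ysg_s(y)=1$. As $s\downarrow0$, $g(s)$ increases to $G=\sum_nP^n\delta_0(0)$, which is finite exactly when the walk is transient.

The system \eqref{pair} is not closed, but its extra terms have a sign. This gives the following inequalities.

\begin{Pro}\label{P1}
For a bounded schedule and all $s>0$,
\begin{align}
f(0)&\le\lambda g(s)+\lambda sg(s)M'(0),\label{f0}\\
(1-\rho)M&\le g(s)+sg(s)\big(1+M'(0)\big).\label{DI}
\end{align}
\end{Pro}

\pf Lemmas \ref{L1}(i) and \ref{L2} give $(s+I-P)f\le\mu\bar b\,\delta_0+sf$. Lemma \ref{L1}(ii) with $F=m_0/\lambda$ gives $\sum_yf(y)\le\lambda M'(0)$. Convolving with $g_s$, we get
\[
f(y)\le\mu\bar b\,g_s(y)+\lambda sg(s)M'(0).
\]
Together with \eqref{flow}, this proves \eqref{f0}. Next, $\Cov(a_0,b_0)\le\Cov(a_0,Z_0)=Pf(0)$ and $Pg_s(0)=(1+s)g(s)-1$. Therefore
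\[
\lambda M(1-\bar b)=E[r_0]+\Cov(a_0,b_0)\le\mu\bar b(1+s)g(s)+\lambda sg(s)M'(0).
\]
Since $\bar b\le\rho$, this proves \eqref{DI}. \qed

Our first theorem compares the network with the mean-field value, uniformly in the load and the schedule.

\begin{The}\label{T1}
For every schedule and every $\rho<1$,
\[
\frac1{1-\rho}\le M\le\frac G{1-\rho}.
\]
The upper bound also holds for bounded schedules.
\end{The}

\pf For the lower bound we may assume $M<\infty$, so that $\bar b=\rho$. Condition on the itinerary in \eqref{M} and apply Lemma \ref{L1}(i). This gives $M\ge\sum_j\rho^j$.

For the upper bound, assume $G<\infty$ and take a bounded schedule. Apply \eqref{DI} at a small $v>0$ with $M'(v)<\infty$, and let $s\downarrow0$. Then $(1-\rho e^{2v})M(0)\le(1-\rho e^{2v})M(v)\le G$. Let $v\downarrow0$ along such values. For an ordinary schedule, cut it at $n$ and let $n\to\infty$. \qed

\begin{Rem}
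Suppose the gaps $T_{j+1}-T_j$ are i.i.d.\ with mean $1/\theta$ and an arbitrary law. By Wald's identity the mean waiting time is $(M-1)/\theta$. It therefore lies between $\rho/(\theta\eps)$ and $(G-1+\rho)/(\theta\eps)$.
\end{Rem}

\section{Solution to the Differential Inequality}

For a recurrent walk the upper bound of Theorem \ref{T1} is empty. We now show that if $M$ were too large, \eqref{DI} would make it explode at a load below one. This use of a differential inequality is modeled on the work of Aizenman and Barsky \cite{AB} on percolation.

Define
\[
V(s)=\int\frac{s^2}{(s+\psi)^2}=-s^2\frac{d}{ds}g(s).
\]
This function increases continuously and strictly from $0$ to $1$. Let $s_\rho$ be the solution of
\begin{equation}\label{srho}
V(s_\rho)=(1-\rho)^2 .
\end{equation}
Since $p(0)=0$, we have $\int\psi=1$, and Jensen's inequality gives $V(s)\ge s^2/(1+s)^2$. Thus $s_\rho\le1$ when $\rho\ge1/2$. In this section and the next, $c$ and $C$ denote positive absolute constants, which do not depend on $k$, $p$, the rates or the schedule.

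The following lemma uses a sumset argument familiar from the theory of concentration functions \cite{Hal}.

\begin{Lem}\label{L3}
For $0<\sigma\le s\le1$ we have $V(\sigma)\le13\sqrt{\sigma/s}\,V(s)$. Consequently $V(s)\le13\sqrt s$ and $g(s)\le26/\sqrt s$ for all $s>0$.
\end{Lem}

\pf Let $\nu(s)$ be the Haar measure of $\{\psi\le s\}$. Because $2\psi(\omega)=\sum_xp(x)|1-e^{i\omega\cdot x}|^2$, the function $\sqrt\psi$ is subadditive. Kneser's theorem \cite{Kne} states that nonempty compact subsets of a torus satisfy $|A+B|\ge\min\{1,|A|+|B|\}$. Hence $\nu(n^2\sigma)\ge\min\{1,n\nu(\sigma)\}$.

The function $\psi$ is continuous, vanishes at $0$ and has mean $1$, so $\nu(1)<1$. Taking $n=\lfloor\sqrt{s/\sigma}\rfloor$, we get $\nu(\sigma)\le2\sqrt{\sigma/s}\,\nu(s)$ for $\sigma\le s\le1$. In particular $\nu(t)\le2\sqrt t$ for all $t>0$.

Now write $V(\sigma)=\int_0^\infty2(1+t)^{-3}\nu(\sigma t)\,dt$. The range $t\le1/s$ contributes at most $2\sqrt{\sigma/s}\,V(s)$. The range $t>1/s$ contributes at most $\frac83\sqrt{\sigma/s}\,s^2$, and $s^2\le4V(s)$. This proves the first claim. The others follow from $V\le1$ and $g(s)=\int_s^\infty V(t)t^{-2}dt$. \qed

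We also record the elementary bound
\begin{equation}\label{scale}
g(As)\le g(s)\le A\,g(As),\qquad A\ge1 .
\end{equation}

\begin{The}\label{T2}
For every schedule, every $\rho\in[1/2,1)$ and every $A\ge1$,
\[
(1-\rho)M\le(1+CA^{-1/4})\,g(s_\rho/A).
\]
Consequently, for every schedule and every $\rho<1$, $M$ is finite and every customer is served.
\end{The}

\pf It suffices to treat bounded schedules. Fix $\delta\in(0,1/2]$ and let $0\le v\le\delta\eps/2$. Then
\begin{equation}\label{path}
1-\rho e^{2v}\ge(1-\delta)\eps .
\end{equation}
By Theorem \ref{T1}, $(1-\delta)^2\eps M(v)<G$. So there is a unique $s(v)>0$ with
\[
g(s(v))=(1-\delta)^2\eps M(v),
\]
and $s(v)$ is nonincreasing in $v$. We claim that $s(0)\ge c\delta^4s_\rho$. This is clear if $s(0)>\delta/2$ or $s(0)>s_\rho$, so assume neither holds.

Apply \eqref{DI} at $v$ with $s=s(v)$. It gives $s(v)(1+M'(v))\ge\delta$, and hence $s(v)M'(v)\ge\delta/2$. Put $\Psi(s)=\int_0^sV(\sigma)\,d\sigma/\sigma$. Lemma \ref{L3} shows that $\Psi(s)\le26V(s)$ for $s\le1$. For almost every $v$, the chain rule gives
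\[
\frac d{dv}\Psi(s(v))=-(1-\delta)^2\eps\,s(v)M'(v)\le-\frac{\delta\eps}8 .
\]
Since $\Psi(s(v))$ is nonincreasing and nonnegative, it follows that $\Psi(s(0))\ge\delta^2\eps^2/16$. By Lemma \ref{L3} and \eqref{srho},
\[
\frac{\delta^2\eps^2}{416}\le V(s(0))\le13\sqrt{s(0)/s_\rho}\;\eps^2,
\]
which proves the claim.

We have shown that $\eps M\le(1-\delta)^{-2}g(c\delta^4s_\rho)$. For large $A$, choose $\delta$ with $c\delta^4=1/A$. For the remaining bounded range of $A$, use \eqref{scale} and increase $C$. Finiteness for $\rho<1/2$ follows by monotonicity in $\lambda$. \qed

\section{The Failure of Chaos}

In this section we show that immediate retrials attain the bound of Theorem \ref{T2}. The reason is that the local density of idle servers is nonnegative and has mean $\eps$. It cannot absorb the noise of arrivals and departures on scales where that noise exceeds $\eps$, so the probes must carry the noise away. The third step of the proof is in the spirit of Talagrand's level-one inequality \cite{Tal}.

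Write $M_{\rm im}$ for the value of $M$ under the immediate schedule.

\begin{The}\label{T3}
For every $\rho\in[1/2,1)$ and every $A\ge1$,
\[
(1-\rho)M_{\rm im}\ge(1-CA^{-1/8})\,g(As_\rho).
\]
\end{The}

\pf Rescale time so that $\mu=1$ and $\lambda=\rho$. By Theorem \ref{T2}, $M_{\rm im}<\infty$ and $\bar b=\rho$. Here $Z=b$ and $e=0$. Moreover $m_x(t)=a_x(t)b_x(t-)$, so
\begin{equation}\label{fM}
f(0)=\rho\eps(M_{\rm im}-1),\qquad r=\rho+(P-I)m .
\end{equation}
With $\kappa(y)=\Cov(b_0,b_y)\ge0$, equation \eqref{pair} reads
\begin{equation}\label{pair2}
(I-P)f+\kappa=\rho\delta_0 .
\end{equation}
Since $E_v[b_0]=\rho e^{2v}$ for small $v$, Lemma \ref{L1}(ii) gives $\sum_y\kappa(y)\le2$. Let $w_s=sg_s$, so that $\sum_xw_s(x)^2=V(s)$. The local density of idle servers, $U_s=\sum_xw_s(x)(1-b_x)$, then satisfies
\begin{equation}\label{U}
0\le U_s\le1,\qquad E[U_s]=\eps,\qquad\Var U_s\le2V(s).
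\end{equation}

\textbf{Step one (separating the noise).} For a point $u$ at time $t<0$, put
\[
H_y(u)=\begin{cases}
e^t&\text{if $u$ is a customer who would be served at $y$},\\
-e^tb_y(t-)&\text{if $u$ is a ring at $y$},
\end{cases}
\]
and put $H_y(u)=0$ for all other $u$. This depends only on $u$ and on the points of $\eta$ before time $t$. Define
\[
\xi_y=\int H_y(u)\,(\eta-\Lambda)(du),\qquad L_y=\int_{-\infty}^0e^tm_y(t)\,dt .
\]
The process $b_y$ jumps up at rate $r_y$ and down at rate $b_y$. Integrating $d(e^tb_y(t))$ over $(-\infty,0]$ and using \eqref{fM}, we find
\[
b_y=\rho+((P-I)L)_y+\xi_y .
\]
Let $\gamma(y)=E[b_0\xi_y]$ and $h(y)=\Cov(b_0,L_y)$. Both are even, and $h$ is bounded and nonnegative. We have $\kappa=\gamma+(P-I)h$, so \eqref{pair2} becomes
\begin{equation}\label{pair3}
(I-P)(f-h)=\rho\delta_0-\gamma .
\end{equation}

\textbf{Step two (the mass of $\gamma$).} By translation invariance and the Mecke formula,
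\[
\gamma(y)=\int E[H_0(u)\,D_ub_{-y}]\,\Lambda(du).
\]
The two factors have the same sign, so $\gamma\ge0$.

Suppose there are finitely many customers, and add a point $u$ at time $t<0$. As in Lemma \ref{L1}, the two systems then differ at no more than one server. That server may change when a customer arrives, but the systems agree forever once the clock of the current discrepant server rings. This happens at rate $1$. By Fatou's lemma, in the infinite system the conditional mean of $\sum_y|D_ub_y|$ given the points before time $t$ is at most $e^t$. Service starts and service completions each have mean rate $\rho$, so
\[
\sum_y\gamma(y)\le2\rho\int_{-\infty}^0e^{2t}dt=\rho .
\]
Hence the Fourier transform $\hat\gamma$ is real and at most $\rho$.

Add $\sigma(f-h)$ to both sides of \eqref{pair3} and convolve with $g_\sigma$. Since $f,h\ge0$, we obtain
\[
f(0)\ge\int\frac{\rho-\hat\gamma}{\sigma+\psi}-\sum_yw_\sigma(y)h(y).
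\]
The last sum equals $-\Cov(U_\sigma,L_0)$. It tends to $0$ as $\sigma\downarrow0$, by \eqref{U} and the integrability of $L_0$. The integral increases as $\sigma$ decreases. Therefore
\begin{equation}\label{low}
f(0)\ge\rho g(s)-\int\frac{\hat\gamma}{s+\psi}\qquad\text{for all }s>0 .
\end{equation}

\textbf{Step three (the smallness of $\hat\gamma$).} The variable $\xi(w_s)=\sum_yw_s(y)\xi_y$ is the terminal value of a martingale. No two servers change state together, so its quadratic variation is $\sum_yw_s(y)^2\sum_te^{2t}$, where $t<0$ runs over the jumps of $b_y$. Each upward jump, except possibly the last, is followed by its own ring before time $0$. Thus the inner sum is at most $1+2\sum_{\text{rings at }y}e^{2t}$, whose $L^2$ norm is an absolute constant. The Burkholder--Davis--Gundy and Minkowski inequalities give $\|\xi(w_s)\|_4\le C\,V(s)^{1/2}$.

For $s\ge s_\rho$ we have $V(s)\ge\eps^2$, so H\"older's inequality and \eqref{U} give
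\begin{align*}
\int\frac{s^2\hat\gamma}{(s+\psi)^2}=-E[U_s\,\xi(w_s)]
&\le\|U_s\|_1^{1/2}\,\|U_s\|_2^{1/2}\,\|\xi(w_s)\|_4\\
&\le C\Big(\frac{\eps^2}{V(s)}\Big)^{1/4}V(s).
\end{align*}
Divide by $s^2$ and integrate from $As_\rho$ to $\infty$. Since $V$ is increasing,
\[
\int\frac{\hat\gamma}{As_\rho+\psi}\le C\Big(\frac{\eps^2}{V(As_\rho)}\Big)^{1/4}g(As_\rho).
\]
If $As_\rho\le1$, then $\eps^2/V(As_\rho)\le13A^{-1/2}$ by Lemma \ref{L3}, and the theorem follows from \eqref{fM} and \eqref{low}. If $As_\rho>1$, then $g(As_\rho)<1\le\eps M_{\rm im}$ by Theorem \ref{T1}. \qed

Let $M^*(\rho)$ be the supremum of $M$ over all schedules. The two bounds together determine it.

\begin{The}\label{T4}
Let $s_\rho$ be defined by \eqref{srho}.

(i) For all $\rho\in[1/2,1)$,
\[
c\,\frac{g(s_\rho)}{1-\rho}\le M_{\rm im}\le M^*(\rho)\le C\,\frac{g(s_\rho)}{1-\rho}.
\]
In particular, $(1-\rho)M$ is bounded over all loads and schedules if and only if the walk is transient.

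(ii) If $g$ is slowly varying at $0$, then $M_{\rm im}\sim M^*(\rho)\sim g(s_\rho)/(1-\rho)$ as $\rho\uparrow1$.

(iii) For fixed $\lambda,\mu,d_1,d_2$, the $(d_1,d_2,\theta)$ schedule satisfies $\liminf_{\theta\to\infty}M\ge M_{\rm im}$.
\end{The}

\pf For (i), take $A$ to be a large absolute constant in Theorems \ref{T2} and \ref{T3}, and use \eqref{scale}. Note that $s_\rho\downarrow0$ as $\rho\uparrow1$, so $g(s_\rho)\to G$. For (ii), let $\rho\uparrow1$ and then $A\to\infty$.

For (iii), couple the schedules by scaling time, so that each $T_j\to0$ as $\theta\to\infty$. The failure of a probe in the immediate system is derived from finitely many strict inequalities between arrival times and ring times. These inequalities persist for the perturbed probe times when $\theta$ is large. Apply Fatou's lemma in \eqref{M}. \qed

We now evaluate the formula in the main cases, as $\rho\uparrow1$.

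\textbf{Case one (transient walks).} Here $g$ is slowly varying, and $M^*(\rho)\sim G/(1-\rho)$. So the upper constant in Theorem \ref{T1} is sharp. This case includes every walk with $k\ge3$. For simple random walk on $\mathbb Z^3$, $G=1.516\ldots$.

\textbf{Case two (the plane).} Let $k=2$, and let $p$ have finite covariance matrix $\Sigma$. Then $\psi(\omega)\sim\omega\cdot\Sigma\omega/2$ near $0$, and $\psi>0$ elsewhere. Hence $g(s)\sim\log(1/s)/(2\pi\sqrt{\det\Sigma})$, $V(s)\asymp s$ and $s_\rho\asymp\eps^2$. Therefore
\[
M^*(\rho)\sim\frac1{\pi\sqrt{\det\Sigma}}\cdot\frac1{1-\rho}\log\frac1{1-\rho}.
\]
For simple random walk the constant is $2/\pi$.

\textbf{Case three (the line).} Let $k=1$ and $\psi(\omega)\asymp|\omega|^\beta$ near $0$, with $1<\beta\le2$. Then $g(s)\asymp s^{1/\beta-1}$, $V(s)\asymp s^{1/\beta}$ and $s_\rho\asymp\eps^{2\beta}$. Thus $M^*(\rho)\asymp(1-\rho)^{1-2\beta}$. With finite variance,
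\[
M^*(\rho)\asymp(1-\rho)^{-3}.
\]
No walk has a larger order, because Lemma \ref{L3} gives $s_\rho\ge\eps^4/169$ and so $g(s_\rho)\le338\,\eps^{-2}$.

\begin{Rem}
The discrepancy with \eqref{mf} is not caused only by repeated visits to the same server. If the servers on the line were independently busy, the gambler's ruin formula would give $1+\rho/\eps^2$ immediate probes for simple random walk. The true order is $\eps^{-3}$, so the dependence between servers changes the exponent.
\end{Rem}

\section{Computation of the Mean Orbit Size}

Theorem \ref{T4}(iii) concerns fast retrials. In this section the retrial rate is fixed while the load tends to one, and the effect of recurrence disappears. Let
\[
R=E\big|\{X_1,\dots,X_{d_2}\}\big|
\]
be the mean number of distinct servers in a retrial batch.

\begin{The}\label{T5}
Fix $p$, $\mu$ and the $(d_1,d_2,\theta)$ schedule. Then
\[
\lim_{\lambda\uparrow\mu}(1-\rho)E[Q_0]=\frac{\mu}{\theta R}.
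\]
\end{The}

\pf Rescale time so that $\mu=1$, and assume $\lambda\ge1/2$. Constants may now depend on $d_1,d_2,\theta$. We shall vary $v$, so Steps one to three are stated for all rates $1/2\le\lambda<\mu\le1$.

Let $\alpha_x(t)$ be the $\Lambda$-measure of the test customers in the orbit of $x$ at time $t$. It is increasing. By the Mecke formula, $E[FQ_x(t)]=E[F\alpha_x(t)]$ for every nonnegative function $F$ of the history of $b$ up to time $t$. Retrial batches leave $x$ at the rate $\theta\alpha_x$. Hence $m_x-\theta\alpha_x$, the rate of the other moves, is nonnegative and increasing. Put $q=E[Q_0]=E[\alpha_0]$. Then
\begin{equation}\label{qM}
\theta q\le\lambda M\le\lambda d_1+\theta d_2q .
\end{equation}

\textbf{Step one (a variance bound).} By Lemma \ref{L1}(i),
\[
f(0)\ge\Cov(m_0,Q_0)=\Cov(m_0,\alpha_0)\ge\theta\Var\alpha_0 .
\]
Cut the schedule at $n$ and integrate \eqref{f0} over an interval $[v_1,v_2]$ on which the load is below one. As $n\to\infty$, each of $E_v[m_0Z_0]$, $E_v[m_0]$ and $E_v[Z_0]$ converges monotonically, and the last two have finite limits. Fatou's lemma gives
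\[
\theta\int_{v_1}^{v_2}\Var_v\alpha_0\,dv\le g(s)(v_2-v_1)+sg(s)\big(M(v_2)-M(v_1)\big).
\]
By Lebesgue differentiation, $\theta\Var_v\alpha_0\le g(s)(1+sM'(v))$ for almost every $v$, first for rational $s$ and then for all $s$. Take $s=1/(1+M'(v))$ and use Lemma \ref{L3}. For almost every $v$,
\begin{equation}\label{var}
\Var_v\alpha_0\le\frac{52}\theta\sqrt{1+M'(v)} .
\end{equation}

\textbf{Step two (the throughput).} Let $\varphi(y)=\Pr\{y\in\{X_1,\dots,X_{d_2}\}\}$, and let $\Phi$ be convolution with $\varphi$. Then $\varphi$ is even and has sum $R$. Retrial batches whose full path contains the origin occur at the rate $\theta(\Phi\alpha)_0$. Hence $r_0\le(\lambda d_1+\theta(\Phi\alpha)_0)(1-b_0)$. By Lemma \ref{L1}(i),
\[
\lambda=E[r_0]\le\lambda d_1\eps+\theta Rq\eps .
\]
This proves the required lower limit.

Conversely, if the origin is idle, such a batch succeeds either there or earlier, at some $x\ne0$. By the Markov property of the walk,
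\[
\theta(\Phi\alpha)_0(1-b_0)\le r_0+(1-b_0)\sum_{x\ne0}\varphi(x)r_x .
\]
The mean $E[r_x(1-b_0)]$ is at most the rate at which $(b_x,b_0)$ leaves $(0,0)$. This equals the rate of entering $(0,0)$, which is at most $2\mu\eps$. Thus
\begin{equation}\label{thr}
\theta E[(\Phi\alpha)_0(1-b_0)]\le1+2R\eps .
\end{equation}

\textbf{Step three (decoupling).} Fix $\beta\in(0,1/2)$, and let $b^\tau$ be the busy process started empty at time $-\tau$. At $(\lambda,\mu)=(1-\beta/2,1)$, the probability that $b_0^\tau(0)=0$ tends to $\beta/2$ as $\tau\to\infty$. Choose $\tau$ for which it is at most $\beta$. By monotonicity, the same bound holds whenever $\lambda\ge1-\beta/2$ and $\mu\le1$, which we now assume.

Let $K_t=\exp\{\theta t(P^{d_2}-I)\}$. If the test customers waiting at time $-\tau$ followed their itineraries without stopping, their measure at time $0$ would be $K_\tau\alpha(-\tau)$. In fact they stop at $x$ at time $t$ at a rate of at most $r_x(t)$. The rest of such an itinerary consists of fewer than $d_2$ steps of the current batch, followed by a displacement with law $K_{|t|}$. Entrywise, $K_{|t|}\le e^{\theta\tau}K_\tau$. Therefore
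\begin{equation}\label{heat}
\alpha(0)\ge K_\tau\alpha(-\tau)-e^{\theta\tau}\sum_{j<d_2}P^jK_\tau B,\qquad B_x=\int_{-\tau}^0r_x(t)\,dt .
\end{equation}
The number of service starts at $x$ in $(t,0]$ is at most one plus the number of rings there, and these rings are independent of $r_x(t)$. So the Mecke formula gives
\[
E[B_x^2]=2\int_{-\tau}^0E\big[r_x(t)\,\#\{\text{service starts at $x$ in }(t,0]\}\big]dt\le2\tau(1+\tau).
\]
Put $Y=(\Phi K_\tau\alpha(-\tau))_0$. Then \eqref{thr}, \eqref{heat} and the Cauchy--Schwarz inequality yield
\[
\theta E[Y(1-b_0)]\le1+C_\tau\sqrt\eps .
\]
The variable $Y$ has mean $Rq$ and variance at most $R^2\Var\alpha_0$. It is independent of $b^\tau$, and $1-b_0\le1-b_0^\tau(0)$. For $\delta\in(0,1/2)$, Chebyshev's inequality gives
\[
E\big[(1-b_0)1_{\{Y<(1-\delta)Rq\}}\big]\le\frac{\beta\Var\alpha_0}{\delta^2q^2}.
\]
Bounding $Y$ below by $(1-\delta)Rq$ off this event, we conclude that
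\begin{equation}\label{key}
(1-\delta)\theta Rq\eps\le1+C_\tau\sqrt\eps+\frac{\theta R\beta\Var\alpha_0}{\delta^2q}.
\end{equation}

\textbf{Step four (varying the load).} Return to $\mu=1$. Fix $\delta$, then $\beta$, then $\tau$, and take $\eps$ so small that $\eps\le\beta/2$ and $C_\tau\sqrt\eps\le\delta$. Suppose that
\begin{equation}\label{hyp}
(1-\delta)^2\theta Rq\eps\ge1+2\delta .
\end{equation}
For $0\le v\le\delta\eps/2$ we have $q(v)\ge q$. Hence \eqref{path} and \eqref{key} give $\delta^3q(v)\le\theta R\beta\Var_v\alpha_0$. By \eqref{qM} and \eqref{hyp}, $M(v)$ is at most a constant times $q(v)$. So \eqref{var} implies, for almost every such $v$,
\[
M(v)^2\le C_1\beta^2\delta^{-6}(1+M'(v)),
\]
where $C_1$ does not depend on $\beta$, $\delta$ or $\tau$.

We may choose $\beta$ with $C_1\beta^2<\delta^7/4$. Since $M(v)\ge2$, it follows that $M'(v)/M(v)^2\ge\delta^6/(2C_1\beta^2)$. Integrating, and using Theorem \ref{T1}, we get
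\[
\eps\ge\frac1{M(0)}\ge\frac{\delta^7\eps}{4C_1\beta^2}>\eps ,
\]
a contradiction. So \eqref{hyp} fails for all small $\eps$. Let $\delta\downarrow0$. \qed

Two examples put this limit in context.

\textbf{Example one (single probes).} If $d_1=d_2=1$, then $R=1$ and $\lambda M=\lambda+\theta E[Q_0]$. Hence $(1-\rho)M\to1$ for every walk, and the lower constant in Theorem \ref{T1} is sharp. For an isolated M/M/1 retrial queue, $(1-\rho)E[Q]\to1+\mu/\theta$ \cite{FT}. Access to just two neighbors on the line reduces this limit to the mean-field value $\mu/\theta$.

\textbf{Example two (the choice numbers).} The limit does not depend on $d_1$. For $d_2=2$ we have $R=2$, as \eqref{mf} predicts. For simple random walk on the line, $R$ has order $\sqrt{d_2}$, so large batches gain much less than the factor $d_2$ in \eqref{mf}.

\section{Concluding remarks}

We have estimated the stationary performance of a retrial network without assuming that its servers are independent. The method has three steps. The balance of pairs of customers gives a covariance equation (Section 3). Positive association turns it into a differential inequality in the load, whose solution bounds every schedule at once (Sections 4 and 6). The scarcity of idle servers then gives a matching lower bound (Section 5). The mean-field number of probes is always a lower bound, and it has the right order for all loads and schedules exactly when the probing walk is transient.

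The proofs use exponential service times and symmetric steps. They concern the minimal stationary regime of the infinite network, and we do not prove that it is the only stationary regime. We also leave open the constant on the line, and the crossover between Theorems \ref{T4} and \ref{T5} when the retrial rate grows with the load.

\end{document}
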